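# Robust Geometric Programming over Ellipsoids is ∀ℝ hard and in General has no Semidefinite–Exponential Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chassein and Goerigk used polyhedral uncertainty to show that robust geometric programming in posynomial form is co-NP hard. We prove two stronger kinds of intractability for ellipsoidal uncertainty, the other model proposed by Hsiung, Kim, and Boyd. First, the decision problem is hard for the universal theory of the reals, even with one uncertain constraint and certain coefficients. Its promise version with a doubly exponentially small tolerance is complete for this class. Second, we give an explicit constraint with four uncertain parameters whose feasible set, in logarithmic variables, is not the projection of any finite system of semidefinite, exponential and power cone constraints. This result needs no complexity assumption. For polyhedral uncertainty we show that co-NP hardness already holds for a posynomial with two terms.

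**Keywords** Robust optimization; Geometric programming; Existential theory of the reals; Conic formulations

## 1 Introduction

A geometric program becomes convex after a logarithmic change of variables, and it can then be written with exponential cones. When its data are uncertain, robust optimization asks for a solution that is feasible in every scenario of a given set. For several problem classes the result is again a conic program of moderate size. For example, a linear program with ellipsoidal uncertainty becomes a second-order cone program, see Ben-Tal and Nemirovski [2].

Hsiung, Kim, and Boyd [11] studied geometric programs with polyhedral and ellipsoidal uncertainty. They gave an approximation method and asked whether there is a tractable exact reformulation. Further approximations are due to Saab, Burnell, and Hoburg [19]. Chassein and Goerigk [5] proved that the decision problem in posynomial form is co-NP hard, using a polytope and a posynomial with a growing number of terms. This rules out polynomial-time algorithms if P ≠ NP. It does not exclude membership in co-NP or large exact reformulations, and it does not treat ellipsoids.

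In this paper we obtain stronger conclusions for ellipsoids. We raise the lower bound from co-NP to ∀ℝ, the class defined by the universal theory of the reals (Theorem 3.5). For the version with a doubly exponentially small tolerance we prove a matching upper bound (Theorem 3.7). We then show unconditionally that one fixed robust constraint in convex form has no exact formulation of any size by semidefinite, exponential and power cones (Corollary 4.3). If only the coefficients are uncertain, the size of such a formulation cannot be bounded in terms of the dimensions of the problem (Theorem 4.2). For polytopes, we sharpen the result of [5] to two terms (Theorem 3.8).

Hardness over the reals has been shown for other robust models, namely two-stage linear programs with decision-dependent uncertainty [17]. Our first reduction passes through the maximization of a form on the sphere, as studied by Nesterov [16] and Majumdar [13]. The two-term result adapts a construction of Matsui [14]. Section 4 builds on Scheiderer's obstruction to semidefinite formulations [20]. The new step in both results for ellipsoids is to make a posynomial constant on the sphere up to high order, so that the next term of its expansion is a form of our choice.

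## 2 Robust Geometric Programming

We follow the model of [5, 11]. An uncertain posynomial in the variables $x\in\mathbb R^n_{>0}$ is a function

$$f_i(u,x)=\sum_{k=1}^{K_i}c_{ik}\,e^{b_{ik}(u)}\prod_{l=1}^n x_l^{A_{ikl}(u)},$$

where $c_{ik}>0$, and $b_{ik}$ and $A_{ik}=(A_{ikl})_l$ are affine in the scenario $u\in\mathcal U\subset\mathbb R^L$. In complexity statements all data are rational and written in binary. We speak of *certain coefficients* if all $b_{ik}$ vanish. The set $\mathcal U$ is either a nonempty polytope $\{u\mid Du\le d\}$ or an ellipsoid $\{\bar u+P\rho\mid\|\rho\|\le1\}$. All norms are Euclidean.

A robust geometric program in posynomial form minimizes a monomial subject to monomial equations and constraints

$$\sup_{u\in\mathcal U}f_i(u,x)\le1,\qquad i=1,\dots,m.\tag{1}$$

We read $f\le g$, for a monomial $g$, as $f/g\le1$, and we read a monomial equation as two inequalities. The equations and a bound on the objective can thus be included in (1).

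Substituting $y=\log x$ and taking logarithms gives the convex form, which involves the function $\operatorname{lse}(z)=\log\sum_ke^{z_k}$. We use the standard identity

$$\operatorname{lse}(z)=\max_q\,\big(q^Tz+H(q)\big),\qquad H(q)=-\sum_kq_k\log q_k,\tag{2}$$

where $q$ ranges over the probability vectors.

The class ∃ℝ consists of the problems that reduce in polynomial time to deciding whether a Boolean combination of polynomial inequalities with integer coefficients has a real solution. Their complements form the class ∀ℝ. It contains co-NP, and the inclusion is commonly conjectured to be strict.

## 3 Complexity Results

We consider the decision problem of [5] and a version with a tolerance.

**Definition 3.1.** (*Dec-RGP-pos*) Does the system (1) have a solution $x\in\mathbb R^n_{>0}$?

**Definition 3.2.** (*Gap-RGP-pos*) The input is a system (1) and a positive integer $\mu$ in unary. Let $\varepsilon=2^{-2^\mu}$. The input is a yes-instance if (1) has a solution. It is a no-instance if (1) has no solution even after every right-hand side is raised to $e^\varepsilon$. One of these cases is promised to hold.

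The following problem is ∀ℝ complete by a theorem of Abrahamsen, Adamaszek, and Miltzow [1].

**Definition 3.3.** (*co-ETR-INV*) The input is a system of equations of the types $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$. Is it true that it has no solution in $[1/2,2]^N$?

We first turn such a system into a cubic form. Passing from squares of quadratic forms to a cubic form is a device of Nesterov [16], and a similar route to quartic forms appears in [13].

**Lemma 3.4.** *From an instance of (co-ETR-INV) one can compute in polynomial time a rational cubic form $T$ and an integer $p$ in unary with the following property. The value $T^*=\max_{\|u\|\le1}T(u)$ equals $2/3$ for a no-instance and is at most $2/3-2^{-2^p}$ for a yes-instance.*

*Proof.* Let $d=2N+1$ and $v=(v_0,v_1,\dots,v_N,v_1',\dots,v_N')\in\mathbb R^d$. Replace the three types of equations by the quadratic forms

$$v_0(v_i-v_0),\qquad v_0(v_i+v_j-v_k),\qquad v_iv_j-v_0^2,$$

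and add the form $(2v_i-v_0)(2v_0-v_i)-(v_i')^2$ for each $i=1,\dots,N$. The added forms show that a common zero with $v_0=0$ is the zero vector. For $v_0=1$ they express $v_i\in[1/2,2]$. Hence there is a nonzero common zero exactly for no-instances.

Write the forms as $\langle Q_j,vv^T\rangle$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{d\times d}$ onto the orthogonal complement of the matrices $Q_j$. It is rational and computable in polynomial time. Put

$$\rho=\min_{\|v\|=1}\|vv^T-\Pi(vv^T)\|^2.$$

Then $\rho=0$ exactly for no-instances. For $u=(v,V_1,V_2,V_3)$ with $V_i\in\mathbb R^{d\times d}$ define

$$T(u)=\langle V_1+V_2+V_3,\ \Pi(vv^T)\rangle.$$

For fixed $\|v\|=r$, the maximum of $T$ in the unit ball is $\sqrt{3(1-r^2)}\,r^2\sqrt{1-\rho}$. This is largest at $r^2=2/3$, so

$$T^*=\tfrac23\sqrt{1-\rho}\le\tfrac23-\tfrac\rho3.$$

Finally, we use a special case of [12, Theorem 1]. If a quartic in $d\ge2$ variables has integer coefficients of absolute value at most $B$, where $B\ge2d+2$, then its minimum on the unit sphere is zero or has absolute value at least $(2^{4-d/2}B4^d)^{-d8^d}$. After clearing denominators, this gives a polynomially bounded $p$ such that $\rho>0$ implies $\rho/3\ge2^{-2^p}$. □

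**Theorem 3.5.** *(Dec-RGP-pos) and (Gap-RGP-pos) are ∀ℝ hard when $\mathcal U$ is the unit ball.*

*Proof.* It suffices to reduce (co-ETR-INV) to (Gap-RGP-pos). Take $T$ and $p$ from Lemma 3.4.

We first represent $T$ by positive weights. Consider a monomial $\gamma u_iu_ju_k$ of $T$ with $\gamma\ne0$, where indices may coincide. For each of the four sign vectors $\sigma\in\{\pm1\}^3$ with $\sigma_1\sigma_2\sigma_3=\operatorname{sgn}\gamma$, take the vector $\alpha=\sigma_1e_i+\sigma_2e_j+\sigma_3e_k$ with weight $|\gamma|/4$. Over these four vectors, the weighted sums of $\alpha^Tu$, $(\alpha^Tu)^2$ and $(\alpha^Tu)^3$ are

$$0,\qquad|\gamma|(u_i^2+u_j^2+u_k^2),\qquad6\gamma u_iu_ju_k.$$

Do this for every monomial. Then add each pair $\pm e_l$ with a common weight, chosen so that all squares $u_l^2$ get the same total coefficient and the total weight is at least 1. We obtain a list of vectors with $\|\alpha\|\le3$ and positive rational weights $c_\alpha$ such that

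$$\sum_\alpha c_\alpha=W,\quad\sum_\alpha c_\alpha\alpha^Tu=0,\quad\sum_\alpha c_\alpha(\alpha^Tu)^2=2C\|u\|^2,\quad\sum_\alpha c_\alpha(\alpha^Tu)^3=6T(u).\tag{3}$$

Here $W\ge1$ and $0<C\le9W/2$. Put $Z=W+2C+2/3$ and define the uncertain posynomial

$$G(u,a,x)=\sum_\alpha c_\alpha x^{-\alpha^Tu}+Cx(1+a)+\left(C+\tfrac23\right)x(1+a+a^2)+a^{7/2}.$$

We evaluate $G$ at $x=1-a$ for $0<a\le1/4$. The constants in $O(\cdot)$ are absolute. With $t=-\log(1-a)$, Taylor's theorem and (3) give

$$\sum_\alpha c_\alpha e^{t\alpha^Tu}=W+Ct^2\|u\|^2+t^3T(u)+O(Wt^4)$$

on the unit ball. Since $T^*$ is attained on the unit sphere, the supremum is $W+Ct^2+T^*t^3+O(Wt^4)$. Moreover,

$$t^2=a^2+a^3+O(a^4),\quad t^3=a^3+O(a^4),\quad x(1+a)=1-a^2,\quad x(1+a+a^2)=1-a^3.$$

Hence, for an absolute constant $\kappa$,

$$\Big|\sup_{\|u\|\le1}G(u,a,1-a)-Z-\left(T^*-\tfrac23\right)a^3-a^{7/2}\Big|\le\kappa Wa^4.\tag{4}$$

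Let $\bar a_i=2^{-2^i}$ and $\bar x_i=1-\bar a_i$. Choose a polynomially bounded $R$ such that $\bar a=\bar a_R$ satisfies

$$2\sqrt{\bar a}\le\min\left\{2^{-2^p},\ \frac1{\kappa W},\ \frac1Z\right\}.\tag{5}$$

In particular, $\bar a\le1/4$. Our instance has the variables $a_0,\dots,a_R,x_0,\dots,x_R$ and the constraints

$$\begin{aligned}
&a_0=\tfrac12,\qquad a_{i+1}=a_i^2&&i=0,\dots,R-1,\\
&\tfrac12\le x_0,\qquad x_i(1+a_i)\le x_{i+1}&&i=0,\dots,R-1,\\
&a_R+x_R\le1,\\
&\sup_{\|u\|\le1}G(u,a_R,x_R)\le Z.
\end{aligned}$$

The first three lines compute a very small number and its complement inside a convex system, in the spirit of [7, 21]. We set $\mu=R+3$, so that $\varepsilon=\bar a^8$. The construction takes polynomial time.

Suppose first that we are given a yes-instance of (co-ETR-INV). The values $\bar a_i,\bar x_i$ satisfy the first three lines with equality. By Lemma 3.4 and (5), $T^*-2/3\le-2\sqrt{\bar a}$. So (4) and (5) yield

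$$\sup_{\|u\|\le1}G(u,\bar a,\bar x_R)-Z\le\left(-2+1+\tfrac12\right)\bar a^{7/2}<0,$$

and the system is feasible.

Now suppose that we are given a no-instance. Then $T^*=2/3$, and (4) and (5) yield

$$\sup_{\|u\|\le1}G(u,\bar a,\bar x_R)\ge Z+\tfrac12\bar a^{7/2}\ge Z(1+\bar a^4).\tag{6}$$

Assume that some point satisfies all constraints up to the factor $e^\varepsilon$. By induction, $|\log(a_i/\bar a_i)|\le(2^{i+1}-1)\varepsilon$. Also $\log(x_0/\bar x_0)\ge-\varepsilon$. As $s\mapsto\log(1+e^s)$ is 1-Lipschitz,

$$\log\frac{x_{i+1}}{\bar x_{i+1}}\ge\log\frac{x_i}{\bar x_i}-\Big|\log\frac{a_i}{\bar a_i}\Big|-\varepsilon\ge\log\frac{x_i}{\bar x_i}-2^{i+1}\varepsilon.$$

With $\eta=2^{R+1}\varepsilon$ we get $|\log(a_R/\bar a)|\le\eta$ and $x_R\ge\bar x_Re^{-\eta}$. Convexity of the exponential function and $\bar a\le1/2$ give $\bar ae^{-\eta}+\bar x_Re^{3\eta}\ge e^\eta$. The third line of the system therefore implies

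$$x_R\le e^\eta-\bar ae^{-\eta}\le\bar x_Re^{3\eta}.$$

Thus $\log a_R$ and $\log x_R$ are within $3\eta$ of $\log\bar a$ and $\log\bar x_R$. In each term of $G$ the absolute values of the exponents sum to at most 4. By (6) and the last constraint,

$$e^\varepsilon Z\ge\sup_{\|u\|\le1}G(u,a_R,x_R)\ge e^{-12\eta}Z(1+\bar a^4).$$

Since $2^{R+1}\bar a\le1$, we have $\eta\le\bar a^7$. It follows that $1+\bar a^4\le e^{13\eta}\le1+26\bar a^7$, which is false for $\bar a\le1/4$. So we have constructed a no-instance of (Gap-RGP-pos). □

**Remark 3.6.** *The reduction uses certain coefficients and one uncertain constraint, in which only the exponents of one variable are uncertain. Even in this case, (Dec-RGP-pos) is not in co-NP unless ∃ℝ = NP. Unless ∃ℝ = ∀ℝ, it also has no polynomial-time reduction to the feasibility of polynomial inequalities, convex or not.*

Next we show that the lower bound is sharp for the version with a tolerance.

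**Theorem 3.7.** *For polytopes and ellipsoids, (Gap-RGP-pos) is in ∀ℝ. That is, one can compute in polynomial time an existential sentence over the reals that is true for no-instances and false for yes-instances. For ellipsoids the problem is therefore ∀ℝ complete.*

*Proof.* Consider triples $\theta=(i,u,q)$, where $i$ is a constraint index, $u\in\mathcal U$, and $q$ is a probability vector of length $K_i$. Put

$$s(\theta)=\sum_kq_kA_{ik}(u),\qquad r(\theta)=\sum_kq_k\big(b_{ik}(u)+\log c_{ik}\big)+H(q).$$

The convex hull $\mathcal Z\subset\mathbb R^{n+1}$ of the pairs $(s(\theta),r(\theta))$ is compact. By (2) and the minimax theorem with one compact set [18, Section 37],

$$\nu:=\inf_y\max_{i,u}\log f_i(u,e^y)=\inf_y\max_{(s,r)\in\mathcal Z}(s^Ty+r)=\max\{r\mid(0,r)\in\mathcal Z\},$$

where $\max\emptyset=-\infty$. Yes-instances have $\nu\le0$, and no-instances have $\nu\ge\varepsilon$.

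To remove the logarithms we use the arithmetic-geometric mean method, see [4] and [3, Chapter 7]. In time polynomial in $j$, it provides a straight-line program with the operations $+,-,\times,/,\sqrt{\ }$ that approximates $\log$ on $[1/2,2]$ within $2^{-2^j}$.

Let $\delta=2^{-2^j}$. For an argument in $[\delta,1/\delta]$, take $j$ successive square roots, run the program for $j+1$, and multiply by $2^j$. This defines a function $\operatorname{Log}$ with error at most $2^j\delta^2\le\delta$. Choose a polynomially bounded $j$ such that all $c_{ik}$ lie in $[\delta,1/\delta]$ and $(K_i+2)\delta\le\varepsilon/4$ for all $i$. Define $\tilde r$ by replacing, in $r$, each $\log c_{ik}$ with $\operatorname{Log}c_{ik}$ and each $q_k\log q_k$ with $q_k\operatorname{Log}(q_k+\delta)$. Since $0\le q_k\log(q_k+\delta)-q_k\log q_k\le\delta$, we have $|\tilde r-r|\le\varepsilon/4$.

The sentence states that there are triples $\theta_1,\dots,\theta_{n+2}$ and a probability vector $\lambda$ with

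$$\sum_l\lambda_ls(\theta_l)=0,\qquad\sum_l\lambda_l\tilde r(\theta_l)\ge\varepsilon/2.$$

It has polynomial length, because we can use one variable for each operation and obtain $\delta$ and $\varepsilon$ by repeated squaring. If $\nu\ge\varepsilon$, it is true by Carathéodory's theorem. If it is true, then $\nu\ge\varepsilon/4>0$. □

We do not claim this upper bound for the exact problem (Dec-RGP-pos).

We now turn to polytopes. A robust constraint with one term is linear in $y$, so duality gives it a linear formulation of polynomial size. Two terms are already hard.

**Theorem 3.8.** *For polytopes, (Dec-RGP-pos) is co-NP hard even with certain coefficients, one variable, one monomial equation, and one posynomial constraint with two terms.*

*Proof.* We reduce from the complement of the partition problem [9], with positive integers $w_1,\dots,w_N$. The polytope is a variant of the one in [14]. Let $\mathcal U$ consist of all $(\xi,\eta)$ with $\xi\in[0,1]^N$ and

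$$\sum_iw_i(2\xi_i-1)=0,\qquad\max\{0,\xi_i+\xi_j-1\}\le\eta_{ij}\le1\quad(i<j).$$

It is nonempty, as we may take all $\xi_i=1/2$. Define the linear functions

$$s=\sum_i9^{-i}\xi_i,\qquad r=\sum_i81^{-i}\xi_i+2\sum_{i<j}9^{-i-j}\eta_{ij}.$$

Put $\gamma=81^{-N}/(8\max_iw_i)$ and $\theta=\gamma/100$. The instance is

$$x=1+\theta,\qquad\sup_{\mathcal U}\ \tfrac12\left(x^{s-\theta r/2}+x^{-s-\theta r/2}\right)\le1-2\theta^3.$$

With $\tau=\log(1+\theta)\in[\theta-\theta^2/2,\theta]$, the logarithm of the posynomial is $\log\cosh(\tau s)-\tau\theta r/2$. Recall that $v^2/2-v^4/12\le\log\cosh v\le v^2/2$.

If a partition exists, take its incidence vector $\xi$ and $\eta_{ij}=\xi_i\xi_j$. Then $r=s^2\le1$, and the logarithm is at least $-\theta^3/4-\theta^4/12\ge-\theta^3$. The posynomial is at least $1-\theta^3$, so the instance is infeasible.

Suppose that no partition exists. Take any point of $\mathcal U$ and put $d_i=\min\{\xi_i,1-\xi_i\}$. Rounding $\xi$ to a nearest binary vector changes $\sum_iw_i(2\xi_i-1)$ from zero to a nonzero integer, so $2\sum_iw_id_i\ge1$. We also have $\xi_i(1-\xi_i)\ge d_i/2$ and

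$$\eta_{ij}-\xi_i\xi_j\ge-\min\{\xi_i\xi_j,(1-\xi_i)(1-\xi_j)\}\ge-d_i.$$

Therefore

$$r-s^2\ge\sum_id_i\Big(\tfrac12\,81^{-i}-2\sum_{j>i}9^{-i-j}\Big)\ge\tfrac14\sum_i81^{-i}d_i\ge\gamma.$$

As $r\ge0$ and $\theta/2\le\tau\le\theta$, the logarithm is at most $-\tau^2\gamma/2\le-12\theta^3$. Since $e^{-12\theta^3}\le1-2\theta^3$, the instance is feasible. □

## 4 Reformulation Result

An uncertain posynomial is convex in $u$. For a polytope it thus suffices to impose the constraints at the vertices, which gives an ordinary geometric program of finite size. In this section we show that nothing comparable holds for ellipsoids.

**Definition 4.1.** A *conic formulation* of $S\subset\mathbb R^n$ is a description

$$S=\{y\mid\exists w:\ \Lambda_j(y,w)\in\mathcal K_j,\ j=1,\dots,J\},$$

where the $\Lambda_j$ are affine maps with arbitrary real coefficients. Each $\mathcal K_j$ is one of the following:

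- a cone of positive semidefinite matrices;
- the exponential cone $\operatorname{cl}\{(a,b,c)\mid b>0,\ be^{a/b}\le c\}$;
- a power cone $\{(a,b,c)\mid a,b\ge0,\ a^\lambda b^{1-\lambda}\ge|c|\}$ with $0<\lambda<1$.

The *size* is the length of $w$ plus the sum of the dimensions of the cones.

This covers linear, second-order cone, semidefinite and geometric programs, as well as their combinations. Let $\mathcal A=\{-6,\dots,6\}^4$. For $t>0$ define

$$S_t=\Big\{y\in\mathbb R^{\mathcal A}\ \Big|\ \sum_{\alpha\in\mathcal A}e^{y_\alpha+t\alpha^Tu}\le1\text{ for all }u\in\mathbb R^4\text{ with }\|u\|\le1\Big\}.$$

This is the feasible set of one robust constraint in which only the coefficients are uncertain.

**Theorem 4.2.** *For every $N$ there is a $t_0>0$ such that no $S_t$ with $0<t<t_0$ has a conic formulation of size at most $N$.*

We call a set or function *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal by Wilkie's theorem [22]. We need three standard consequences [6].

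- (O1) A definable subset of $\mathbb R$ is a finite union of points and intervals. A bounded definable function on an interval $(0,t_1)$ has a limit at $0$.
- (O2) From a definable family of nonempty sets one can select elements by a definable function.
- (O3) A definable function on $\mathbb R^d$ is of class $C^6$ on a dense open set.

We also use the Motzkin form [15]

$$M(h)=h_1^4h_2^2+h_1^2h_2^4+h_3^6-3h_1^2h_2^2h_3^2,$$

which is nonnegative but is not a sum of squares of polynomials. Step 2 below starts from the slack factorization of Gouveia, Parrilo, and Thomas [10]. Step 3 extends the local argument of Scheiderer [20], see also Fawzi [8], to exponential and power cones.

*Proof of Theorem 4.2.* Assume that formulations of size at most $N$ exist for arbitrarily small $t$. We will write $M$ as a sum of squares.

*Step 1: feasible points and valid inequalities.* Define positive weights $\omega_k=\omega_{-k}$ by

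$$(\omega_0,\dots,\omega_6)=\frac{(1917300,\ 1426128,\ 713955,\ 186120,\ 38566,\ 2600,\ 381)}{6652800}.$$

Direct calculation gives $\sum_{k=-6}^6\omega_kk^{2j}=(2j)!/j!$ for $j=0,\dots,6$. Hence $\sum_k\omega_ke^{ks}=e^{s^2}+O(s^{14})$ as $s\to0$. With $c_\alpha=\prod_{i=1}^4\omega_{\alpha_i}$ we obtain

$$\Phi(v):=\sum_{\alpha\in\mathcal A}c_\alpha e^{\alpha^Tv}=e^{\|v\|^2}+O(\|v\|^{14}).\tag{7}$$

For $z\in\mathbb R^3$ consider the nonnegative sextic form

$$P_z(u)=M(u_1-z_1u_4,\ u_2-z_2u_4,\ u_3-z_3u_4).$$

Applying $\sinh$ componentwise and expanding, we can write

$$P_z(\sinh v)=\sum_{\alpha\in\mathcal A}c_\alpha\beta_\alpha(z)e^{\alpha^Tv}$$

with polynomials $\beta_\alpha$. Define the point $y(t,z)$ by

$$y_\alpha(t,z)=\log c_\alpha-t^2-t^{27/2}-t^7\beta_\alpha(z).$$

For fixed $z$, and uniformly in $\|u\|\le1$, we have

$$\sum_\alpha c_\alpha e^{-t^7\beta_\alpha(z)}e^{t\alpha^Tu}=\Phi(tu)-t^7P_z(\sinh tu)+O(t^{14})\le e^{t^2}+O(t^{14}).$$

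For small $t$ this is at most $e^{t^2+t^{27/2}}$. So for each $z$ we have $y(t,z)\in S_t$ whenever $t$ is small enough.

For $h\in\mathbb R^3$ put $u=(h,1)/\sqrt{1+\|h\|^2}$ and $q_\alpha=c_\alpha e^{t\alpha^Tu}/\Phi(tu)$. By (2), the affine function

$$y\mapsto-H(q)-\sum_\alpha q_\alpha(y_\alpha+t\alpha^Tu)=\sum_\alpha q_\alpha(\log c_\alpha-y_\alpha)-\log\Phi(tu)$$

is nonnegative on $S_t$. By (7), its value at $y(t,z)$ is

$$t^2+t^{27/2}+t^7\frac{P_z(\sinh tu)}{\Phi(tu)}-\log\Phi(tu)=t^{13}P_z(u)+o(t^{13}).$$

Let $\ell_{t,h}$ be this affine function multiplied by $t^{-13}(1+\|h\|^2)^3$. Then $\ell_{t,h}\ge0$ on $S_t$, and

$$\lim_{t\to0}\ell_{t,h}(y(t,z))=M(h-z)\qquad\text{for all }z,h\in\mathbb R^3.\tag{8}$$

*Step 2: decomposition of the limit.* For size at most $N$, there are finitely many choices for the length of $w$ and the types and dimensions of the cones. For each choice, the statement that given coefficients and power cone exponents describe $S_t$ is definable. By (O1) and (O2), one choice works on a whole interval $(0,t_1)$, with data that are definable functions of $t$.

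For each such $t$ and each $h$ there are a number $Y_0\ge0$ and multipliers $Y_j$ such that, for all feasible $(y,w)$,

$$\ell_{t,h}(y)=Y_0+\sum_j\langle Y_j,\Lambda_j(y,w)\rangle,\qquad\langle Y_j,\Lambda_j(y,w)\rangle\ge0\ \text{ for all }j,\tag{9}$$

and $Y_j$ is positive semidefinite whenever $\mathcal K_j$ is a semidefinite cone.

To see this, replace each $\mathcal K_j$ by its smallest face $F_j$ that contains all feasible values of $\Lambda_j$. A relative interior point of the feasible set is mapped into the relative interior of every $F_j$. Strong conic duality then gives (9), with $Y_0=\inf_{S_t}\ell_{t,h}$ and $Y_j$ nonnegative on $F_j$. A face of a semidefinite cone consists of the positive semidefinite matrices with range in some subspace. If $\Pi$ is the orthogonal projection onto this subspace, we may replace $Y_j$ by the positive semidefinite matrix $\Pi Y_j\Pi$.

By (O2) we choose the multipliers as definable functions of $(t,h)$. Whenever $y(t,z)\in S_t$, we also choose a feasible $w(t,z)$ definably, and we put $X_j=\Lambda_j(y(t,z),w(t,z))$. For a semidefinite cone, $\langle Y_j,X_j\rangle$ is the sum of the squared entries of $X_j^{1/2}Y_j^{1/2}$. Writing $Y_0=(\sqrt{Y_0})^2$ as well, we obtain a finite decomposition

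$$\ell_{t,h}(y(t,z))=\sum_if_i(t,z,h)^2+\sum_jg_j(t,z,h),\qquad g_j\ge0,$$

where the $g_j$ come from the exponential and power cones. Each $f_i$ and each $g_j$ is the inner product of a vector depending on $(t,z)$ with a vector depending on $(t,h)$. These vectors have at most $N$ entries for $f_i$, and three entries for $g_j$.

For fixed $(z,h)$, all summands stay bounded as $t\to0$ by (8). By (O1), $f_i$ and $g_j$ have pointwise limits, which are again definable. Keeping their names, we get

$$M(h-z)=\sum_if_i(z,h)^2+\sum_jg_j(z,h),\qquad g_j\ge0.\tag{10}$$

Regard each function as a matrix with rows indexed by $z$ and columns indexed by $h$. Vanishing minors still vanish in the limit. Hence, for each $i$, the functions $f_i(z,\cdot)$ span a space of dimension at most $N$. For each $j$, the functions $g_j(z,\cdot)$ span a space $V_j$ of dimension at most 3.

*Step 3: local expansion.* Apply (O3) to bases of these spaces. This gives a nonempty open set $\Omega\subset\mathbb R^3$ on which all their members are $C^6$.

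We shrink $\Omega$ for each $j$ in turn. If all members of $V_j$ vanish on $\Omega$, we discard $j$. Otherwise we may assume that some $\varphi_0\in V_j$ is positive on $\Omega$. Then $V_j$ is spanned on $\Omega$ by $\varphi_0,\varphi_0\varphi_1,\varphi_0\varphi_2$ for a $C^6$ map $\varphi=(\varphi_1,\varphi_2)$. By passing to the open subset where the derivative of $\varphi$ has its largest rank, we may assume that this rank is constant.

Now fix $z\in\Omega$ and let $h\to z$. By (10),

$$f_i(z,h)=O(\|h-z\|^3),\qquad g_j(z,h)=O(\|h-z\|^6).$$

Taylor's theorem gives $f_i(z,h)=p_i(h-z)+o(\|h-z\|^3)$ with a cubic form $p_i$. For a remaining index $j$, write $g_j(z,h)=\varphi_0(h)\,\lambda(\varphi(h))$ with $\lambda$ affine. The function $\lambda\circ\varphi$ is nonnegative and vanishes at $z$. There are three cases.

- If the rank is 0, then $\varphi$ is constant near $z$, so $g_j(z,\cdot)$ vanishes near $z$.
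- If the rank is 2, then $\varphi$ is an open map. So $\lambda$ has a local minimum of value zero, and hence $\lambda=0$.
- If the rank is 1, the constant rank theorem gives $\lambda\circ\varphi=\psi\circ\chi$ near $z$. Here $\chi$ is a real $C^6$ function with $\chi(z)=0$ and $\nabla\chi(z)\ne0$, and $\psi$ is a $C^6$ function of one variable. Moving from $z$ along $\pm\nabla\chi(z)$ shows $0\le\psi(s)=O(s^6)$. Thus $\psi(s)=\kappa s^6+o(s^6)$ with $\kappa\ge0$, and

$$g_j(z,h)=\kappa\,\varphi_0(z)\big(\nabla\chi(z)^T(h-z)\big)^6+o(\|h-z\|^6).$$

So every summand of (10) is the square of a cubic form in $h-z$, up to $o(\|h-z\|^6)$. Comparing the terms of degree six shows that $M$ is a sum of squares, which is a contradiction. □

Making $t$ a variable gives a single constraint with no formulation at all.

**Corollary 4.3.** *The feasible set of the robust posynomial constraint*

$$\sup_{u\in\mathbb R^4,\ \|u\|\le1}\ \sum_{\alpha\in\{-6,\dots,6\}^4}x_\alpha\,x_*^{\alpha^Tu}\le1,$$

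*in the logarithmic variables $(\log x_*,(\log x_\alpha)_\alpha)$, has no conic formulation in the sense of Definition 4.1.*

*Proof.* Substituting $\log x_*=t$ in a formulation of size $N$ would give a formulation of $S_t$ of size $N$ for every $t>0$. This contradicts Theorem 4.2. □

The proof of Theorem 4.2 used only the dimension and definability of the exponential and power cones.

**Remark 4.4.** *Theorem 4.2 and Corollary 4.3 remain true if finitely many further definable closed convex cones of dimension at most three are admitted in Definition 4.1.*
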